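\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}_0}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Distribution-Free Convergence of an Empirical Quantile Method for Nonlinear Optimization with Chance Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
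We study an augmented Lagrangian method that handles a chance constraint through finite differences of empirical quantiles. Luo and Larson proved almost sure convergence of such a method when the quantile function has a Lipschitz gradient, the random constraint has a smooth density, and the sample size grows like the inverse fourth power of the trust-region radius. We remove all three requirements by using a new inner solver. If the quantile function is continuous and the sample sizes tend to infinity at any rate, then almost surely every limit point satisfies a Fritz John condition. For locally Lipschitz data, infeasible limit points are stationary for the constraint violation, and feasible ones are KKT points under the Mangasarian--Fromovitz condition. In the smooth setting of Luo and Larson, we obtain the KKT conditions under a weaker constraint qualification than theirs, again for any growth rate of the sample sizes. Under uniform regularity conditions, $\widetilde O(n^2\eps^{-2}\delta^{-2})$ samples and polynomial work give a Goldstein $(\delta,\eps)$-KKT point in dimension $n$, and every method needs $\Omega(n\eps^{-2}\delta^{-2})$ samples.
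\end{abstract}

\section{Introduction}
This paper concerns the chance-constrained program
\begin{equation}\label{CCP}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad \P[c_1(x,\xi)\le0]\ge1-\alpha,\qquad c_2(x)\le0. \tag{CCP}
\end{equation}
Here $\alpha\in(0,1)$, the functions $f$ and $c_1$ are real valued, $c_2$ has $l_2$ components, and the law of the random vector $\xi\in\R^{n_0}$ is known only through independent samples. We do not assume differentiability, so a joint chance constraint is covered by taking $c_1$ to be the maximum of its components. We write $p=1-\alpha$, $\norm{\cdot}$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $s^+$ for the componentwise positive part of $s$.

\subsection{Literature review}
Local methods for \eqref{CCP} usually smooth the indicator function inside the probability. Kannan and Luedtke \cite{KL} apply a stochastic subgradient method to a smoothed violation probability. Pe\~na-Ordieres et al.\ \cite{PLW} pass to a quantile constraint and smooth its sample approximation. Cui et al.\ \cite{CLP} allow nonsmooth constraints of difference-of-convex type, and their sequential scheme converges under prescribed increments of the sample size. Hu et al.\ \cite{HSF} give finite-difference methods for differentiable quantile objectives.

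The closest work is that of Luo and Larson \cite{LL}, who use finite differences of empirical quantiles in a trust-region augmented Lagrangian method. They assume that $f$, $c_2$ and the quantile function have Lipschitz gradients and that $c_1(x,\xi)$ has a continuously differentiable density. An inner iteration with radius $\Delta$ needs on the order of $\Delta^{-4}$ samples, with constants that depend on this density. Their main result \cite[Theorem~6.5]{LL} fixes a point $x^*$ and gives three conclusions, almost surely on the event that $x^*$ is a limit point. First, $x^*$ is feasible if the penalty parameters are bounded. Second, it is stationary for the squared constraint violation. Third, it is a KKT point if it is feasible and satisfies the constant positive linear dependence (CPLD) condition.

For nonsmooth problems, stochastic direct search reaches Clarke stationary points when the accuracy of the estimates is tied to the step size \cite{DKL,PRS}. Finite-time bounds for Goldstein stationarity are known for exact or unbiased oracles \cite{BK,GJ,LZJ}, but an empirical quantile is biased. Uniform convergence of sampled functions does not resolve the difficulty. Even for expectations, limits of local minimizers of sample averages need not be stationary \cite{TR}.

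Our method borrows several ideas. Stopping only when no scale gives progress is the ``minimum at all scales'' rule of implicit filtering \cite{GK}. Trial steps of nonvanishing length also strengthen limit-point guarantees in \cite{ABB,GH}. Smoothing by averaging is classical \cite{ENW,FKM}, and Jin et al.\ \cite{JLGJ} use it to tolerate uniformly small errors. We normalize the merit function by the scalarization of Gerth and Weidner \cite{GW}, which plays the role of the improvement function in \cite{GJ}. The outer loop is the safeguarded method of Andreani et al.\ \cite{ABMS}, with small changes.

\subsection{Contributions}
Our main result, Theorem~\ref{thm:main}, improves \cite[Theorem~6.5]{LL} in four ways.
\begin{enumerate}
\item The quantile function need only be continuous. No density, moment bound or uniqueness of the quantile is required. For continuous $c_1$, every law with bounded or connected support is allowed, at every risk level.
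\item The sample sizes may tend to infinity arbitrarily slowly. They are unrelated to the radii and difference steps, and the method uses no problem constants.
\item The conclusions hold for all limit points on a single event of probability one.
\item In the setting of \cite{LL}, all three of their conclusions remain valid, and CPLD is replaced by the weaker cone-continuity property.
\end{enumerate}
We know of no earlier local method for \eqref{CCP} with properties 1 and 2. The theorem concerns a new inner solver, and Example~\ref{ex:scale} explains why we test more than one radius. Unlike a global search, this solver has cost polynomial in $n$. Section~\ref{sec:complexity} shows that its sample complexity has the optimal dependence on both accuracy parameters, up to a logarithm.

\section{Quantile reformulation and assumptions}
For $u\in(0,1)$ let $Q^u(x)=\inf\{t:\P[c_1(x,\xi)\le t]\ge u\}$. Then
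\begin{equation}\label{eq:galois}
Q^u(x)\le t\iff \P[c_1(x,\xi)\le t]\ge u .
\end{equation}
Put $g_0=Q^p$, $g_i=c_{2,i}$ for $1\le i\le l_2$, and $\I=\{0,\dots,l_2\}$. By \eqref{eq:galois}, problem \eqref{CCP} is equivalent to
\begin{equation}\label{NLP}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i\in\I. \tag{NLP}
\end{equation}
We call $f$ and the $g_i$ the \emph{data}. The following assumption is in force throughout.

\begin{assumption}\label{ass:cont}
The data are continuous, $f\ge f_{\rm low}>-\infty$, and $c_1$ is Borel measurable and continuous in $x$.
\end{assumption}

By \eqref{eq:galois}, the map $u\mapsto Q^u(x)$ is nondecreasing and left continuous. Continuity of $c_1$ in $x$ and the reverse Fatou lemma show that the set of $x$ satisfying \eqref{eq:galois} is closed. Hence every $Q^u$ is lower semicontinuous.

\subsection{Continuity of the quantile function}
Continuity of $g_0$ is the only requirement that involves the law of $\xi$. It is often automatic.

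\begin{proposition}
If $c_1$ is jointly continuous and the support $S$ of $\xi$ is bounded or connected, then $g_0$ is continuous for every $\alpha\in(0,1)$.
\end{proposition}
\begin{proof}
If $S$ is bounded, it is compact, and $|g_0(y)-g_0(x)|\le\max_{s\in S}|c_1(y,s)-c_1(x,s)|\to0$ as $y\to x$.

Let $S$ be connected and let $t>g_0(x)$. We claim that $\P[c_1(x,\xi)<t]>p$. Otherwise the open set $\{s:g_0(x)<c_1(x,s)<t\}$ is null and therefore misses $S$. The disjoint closed sets $\{c_1(x,\cdot)\le g_0(x)\}$ and $\{c_1(x,\cdot)\ge t\}$ then cover $S$ and have probabilities $p$ and $\alpha$. This contradicts connectedness. By Fatou's lemma, $\P[c_1(y,\xi)<t]>p$ for $y$ near $x$, so $g_0(y)\le t$. Thus $g_0$ is upper as well as lower semicontinuous.
\end{proof}

\section{Distribution-Free Quantile Approximation}
Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. For $N\ge2$ set
\[
a_N=\sqrt{\frac{2(n+1)\log N}{N}},\qquad k_N=\max\{1,\lceil(p-a_N)N\rceil\}.
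\]
Let $g_{0,N}(x)$ be the $k_N$th smallest of the numbers $c_1(\lfloor Nx\rfloor/N,\xi_i)$, $1\le i\le N$, where the floor acts componentwise. Shifting the rank to handle nonunique quantiles goes back to Feldman and Tucker \cite{FT}. Grid arguments of the kind below appear in \cite{LA}.

For $U\subseteq\R^n$, $0<a<p$ and $s>0$, define the two moduli
\[
\omega_U(a)=\sup_{x\in U}\big(Q^p(x)-Q^{p-a}(x)\big),\qquad
w_U(s)=\max_{\varphi\in\{f,g_0,\dots,g_{l_2}\}}\ \sup_{\substack{x,y\in U\\ \norm{x-y}\le s}}|\varphi(x)-\varphi(y)|.
\]

\begin{theorem}\label{thm:quant}
{\rm(1)} If $2a_N<p$, there is an event $E_N$ of probability at least $1-2N^{-4}$ on which
\begin{equation}\label{eq:err}
|g_{0,N}(x)-g_0(x)|\le\omega_U(2a_N)+w_U(\sqrt n/N)
\end{equation}
for every $x\in[-N,N]^n$ and every $U\supseteq B(x,\sqrt n/N)$.

{\rm(2)} If $U$ is compact, then $\omega_U(a)\to0$ as $a\downarrow0$.
\end{theorem}
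\begin{proof}
(1) Fix a point $y$ of the grid $N^{-1}\mathbb Z^n$. If $g_{0,N}(y)>Q^p(y)$, then fewer than $(p-a_N)N$ samples satisfy $c_1(y,\xi_i)\le Q^p(y)$, although each does so with probability at least $p$. If $g_{0,N}(y)<Q^{p-2a_N}(y)$, then at least $(p-a_N)N$ samples satisfy $c_1(y,\xi_i)<Q^{p-2a_N}(y)$, although each does so with probability at most $p-2a_N$. By Hoeffding's inequality, each of these events has probability at most $\exp(-2Na_N^2)=N^{-4n-4}$.

The cube $[-N,N]^n$ contains $(2N^2+1)^n\le N^{4n}$ grid points. Let $E_N$ be the event that $Q^{p-2a_N}\le g_{0,N}\le Q^p$ at all of them. A union bound gives its probability. Since rounding moves $x$ by at most $\sqrt n/N$, inequality \eqref{eq:err} holds on $E_N$.

(2) The functions $Q^p-Q^{p-a}$ are upper semicontinuous and decrease pointwise to zero as $a\downarrow0$. For $s>0$, the open sets $\{Q^p-Q^{p-a}<s\}$ therefore increase and cover $U$. By compactness, one of them contains $U$.
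\end{proof}

The theorem gives almost sure uniform convergence on compact sets, with no rate. The next example shows that optimality on a prescribed shrinking neighborhood then certifies nothing, however large the samples are. A related phenomenon for expectations is described in \cite{TR}.

\begin{example}\label{ex:scale}
Prescribe any sample sizes $N^m$ and radii $r^m\to0$. For scalar $x$ and $\xi$, let
\[
c_1(x,\xi)=\xi+x+2\min\{|x|,|\xi|/4\}.
\]
Give $\xi$ a density that is positive away from $0$, with $\P[\xi\le0]=p$ and $\sum_mN^m\,\P[|\xi|<4r^m]<\infty$. This is possible because each shell $2^{-k}\le|\xi|<2^{1-k}$ enters only finitely many terms of the sum and can be given arbitrarily small mass.

Since $c_1$ is increasing in $\xi$, we have $g_0(x)=c_1(x,0)=x$. By the Borel--Cantelli lemma, almost surely $\min_{i\le N^m}|\xi_i|\ge4r^m$ for all large $m$. On $[-r^m,r^m]$, every order statistic of $\{c_1(x,\xi_i)\}_{i\le N^m}$ then equals a constant plus $x+2|x|$. So the origin minimizes the empirical quantile on this interval, although $g_0'(0)=1$.
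\end{example}

\section{A Normalized Merit Function}
We first fix the optimality conditions. For a continuous function $\varphi$, let
\[
\varphi^\circ(x;d)=\limsup_{y\to x,\ t\downarrow0}\frac{\varphi(y+td)-\varphi(y)}t\in[-\infty,\infty].
\]
For locally Lipschitz $\varphi$, this is the support function of the Clarke subdifferential $\partial\varphi(x)$ \cite{Cl}. The Goldstein subdifferential $\partial_\delta\varphi(x)=\operatorname{conv}\bigcup_{y\in B(x,\delta)}\partial\varphi(y)$ is then compact and convex. Put $\A(x)=\{i\in\I:g_i(x)\ge0\}$.

\begin{definition}\label{def:FJ}
Let $(\lambda_f,\lambda)\ge0$ have entries summing to one, with $\lambda_i=0$ for $i\notin\A(x)$. It is a \emph{Fritz John multiplier} at $x$ if
\begin{equation}\label{eq:FJ}
\lambda_fb_f+\sum_{i\in\A(x)}\lambda_ib_i\ge0
\end{equation}
for every $d\in\R^n$ and all real numbers $b_f>f^\circ(x;d)$ and $b_i>g_i^\circ(x;d)$, $i\in\A(x)$.
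\end{definition}

If the data are Lipschitz near $x$, this says that $0\in\lambda_f\partial f(x)+\sum_i\lambda_i\partial g_i(x)$. If in addition $x$ is feasible and $\lambda_f>0$, then $x$ is a \emph{KKT point}.

\begin{definition}
Let $x^*$ be feasible.

(1) The \emph{Mangasarian--Fromovitz constraint qualification} (MFCQ) holds at $x^*$ if some $d$ satisfies $g_i^\circ(x^*;d)<0$ for all $i\in\A(x^*)$.

(2) For $C^1$ data, put $\mathcal K(x)=\{\sum_{i\in\A(x^*)}\mu_i\nabla g_i(x):\mu\ge0\}$. The point $x^*$ is an \emph{approximate KKT} (AKKT) point if $\operatorname{dist}(-\nabla f(z^m),\mathcal K(z^m))\to0$ for some $z^m\to x^*$. The \emph{cone-continuity property} (CCP) holds at $x^*$ if $\mathcal K$ is outer semicontinuous there.
\end{definition}

It follows from the definitions that an AKKT point with the CCP is a KKT point. Andreani et al.\ \cite{AMRS} proved that CPLD implies the CCP and that the converse fails.

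Fix $\rho\ge1$ and $\mu\in\R_+^{\I}$. For $s=(s_f,s_0,\dots,s_{l_2})$, let
\[
\Psi(s)=s_f+\frac\rho2\sum_{i\in\I}\big((s_i+\mu_i/\rho)^+\big)^2 .
\]
With $\widehat g=(g_{0,N},g_1,\dots,g_{l_2})$, the sampled augmented Lagrangian is $\Phi_N(x)=\Psi(f(x),\widehat g(x))\ge f_{\rm low}$. Its sensitivity to sampling error grows with $\rho$. The next lemma removes this dependence.

\begin{lemma}\label{lem:h}
Fix $\Lambda\in\R$. The equation $\Psi(s-t\mathbf 1)=\Lambda$ has a unique solution $t=h(s)$. The function $h$ is $C^1$, and
\begin{equation}\label{eq:gradh}
\nabla h(s)=\frac{(1,\nu)}{1+\norm{\nu}_1},\qquad \nu_i=\big(\mu_i+\rho(s_i-h(s))\big)^+ .
\end{equation}
In particular, $h$ is nondecreasing in each argument and $1$-Lipschitz in the maximum norm. If $h(s)\le0$, then $\Psi(s)\le\Lambda+h(s)$.
\end{lemma}
\begin{proof}
The left side of the equation is $C^1$, and its derivative in $t$ is at most $-1$. This gives existence and uniqueness. The implicit function theorem gives \eqref{eq:gradh}, which is a vector in the unit simplex. Finally, for $t=h(s)\le0$ we have $\Lambda=\Psi(s-t\mathbf1)\ge\Psi(s)-t$.
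\end{proof}

Evaluating $h$ amounts to solving one piecewise quadratic scalar equation. Given a \emph{center} $x$, take $\Lambda=\Phi_N(x)$ and define
\[
\widehat H(y)=h(f(y),\widehat g(y)),\qquad H(y)=h(f(y),g(y)).
\]
The algorithm evaluates $\widehat H$, and the analysis uses the continuous function $H$. For every $\beta>0$, Lemma~\ref{lem:h} gives
\begin{equation}\label{eq:Hfacts}
\widehat H(x)=0,\qquad |\widehat H-H|\le|g_{0,N}-g_0|,\qquad \Phi_N(y)>\Phi_N(x)-\beta\ \Longrightarrow\ \widehat H(y)>-\beta .
\end{equation}

Let $V,V'$ be uniform on the unit ball and $W$ uniform on the unit sphere, all independent. Put $H_\beta(y)=\E H(y+\beta V+\beta V')$. We estimate $\nabla H_\beta(y)$ by the central differences
\begin{equation}\label{eq:D}
D(y)=\frac1M\sum_{l=1}^M\frac n{2\beta}\Big[\widehat H(y+\beta V_l+\beta W_l)-\widehat H(y+\beta V_l-\beta W_l)\Big]W_l ,
\end{equation}
where $(V_l,W_l)$ are fresh independent copies of $(V,W)$. This requires no new samples of $\xi$.

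\section{Algorithms}
For $r\in(0,1]$, let $\mathcal S(r)$ be the finite set of pairs $(\Delta,\beta)$ of integer powers of two with $r\le\beta\le\Delta\le1$. We call such a pair a \emph{scale}. At each scale, Algorithm~\ref{alg:inner} follows a path of length at most $\Delta$, guided by differences with step $\beta$. It stops only when every scale fails at the same center.

A parameter $\gamma\in(0,1)$ is fixed once. The index $j=1,2,\dots$ numbers all estimates \eqref{eq:D} in the order of computation and is never reset.

\begin{algorithm}[ht]
\caption{Multiscale descent on the sampled merit function}\label{alg:inner}
\textbf{Input:} a center $x=x_{\rm in}$ and parameters $\rho,\mu,N,r$.

\textbf{Sweep:} for each $(\Delta,\beta)\in\mathcal S(r)$, in a fixed order, do the following.
\begin{enumerate}
\item Set $y_0=x$, $T=n\Delta^2/\beta^2$ and $\tau=\Delta/T$.
\item For $t=0,\dots,T-1$, compute $D_t=D(y_t)$ with $M=\lceil8n^2(\Delta/\beta)^2\log(4j^2/\gamma)\rceil$. Set $y_{t+1}=y_t-\tau D_t/\norm{D_t}$, or $y_{t+1}=y_t$ if $D_t=0$.
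\item If $\Phi_N(y_T)\le\Phi_N(x)-\beta$, replace the center $x$ by $y_T$ and start a new sweep.
\item Otherwise, record as $z(\Delta,\beta)$ the first $y_t$, $t<T$, with smallest $\norm{D_t}$.
\end{enumerate}
\textbf{Return} $x$ and the points $z(\Delta,\beta)$ once a sweep ends with no change of center.
\end{algorithm}

Algorithm~\ref{alg:outer} updates the multipliers and the penalty parameter. The caps $\bar\rho^m$ matter only for part (4) of Theorem~\ref{thm:main}. Otherwise they may be taken to be $+\infty$.

\begin{algorithm}[ht]
\caption{Augmented Lagrangian method for \eqref{NLP}}\label{alg:outer}
\textbf{Input:} $x^0$, $\theta_\rho>1$, $\mu_{\max}>0$, $\bar\mu^1\in[0,\mu_{\max}]^{\I}$, tolerances $\eta^m\in(0,1]$ with $\eta^m\to0$, and nondecreasing sequences $2\le N^m\to\infty$ and $1\le\bar\rho^m\to\infty$.

Set $\rho^1=1$. For $m=1,2,\dots$, do the following.
\begin{enumerate}
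\item Obtain $x^m$ from Algorithm~\ref{alg:inner}, started at $x^{m-1}$, with parameters $\rho^m,\bar\mu^m,N^m$ and $r^m=\eta^m/\rho^m$.
\item With $\widehat g$ based on the first $N^m$ samples, set
\[
\bar\mu_i^{m+1}=\min\big\{\mu_{\max},(\bar\mu_i^m+\rho^m\widehat g_i(x^m))^+\big\},\qquad
\sigma^m=\max_{i\in\I}\big|\min\{-\widehat g_i(x^m),\bar\mu_i^m/\rho^m\}\big| .
\]
\item If $\sigma^m>\eta^m$, set $\rho^{m+1}=\min\{\theta_\rho\rho^m,\bar\rho^{m+1}\}$. Otherwise set $\rho^{m+1}=\rho^m$.
\end{enumerate}
\end{algorithm}

\section{Convergence Analysis}
Section~\ref{sec:grad} bounds the error of the gradient estimates. Section~\ref{sec:inner} shows that each failed path yields an approximate multiplier rule. Section~\ref{sec:as} then selects a scale suited to the actual sampling error. This selection takes place only in the proof, because the algorithm has already tested every scale.

\subsection{Probabilistic properties of the gradient estimates}\label{sec:grad}
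For a center $x$ and a scale $(\Delta,\beta)$, put
\begin{equation}\label{eq:chi}
w=w_{B(x,3\Delta)}(\beta),\qquad e=\sup_{B(x,3\Delta)}|g_{0,N}-g_0|,\qquad
\chi=\frac{\beta+w}\Delta+\frac{\sqrt n\,e}\beta .
\end{equation}
Note that $\beta+w+e\le\Delta\chi$. On $B(x,3\Delta)$, the data and $H$ change by at most $w$ over a distance $\beta$, and hence by at most $2w$ over a distance $2\beta$. We call an estimate $D(y)$ \emph{accurate} if $\norm{D(y)-\nabla H_\beta(y)}\le2\chi$.

\begin{lemma}\label{lem:grad}
{\rm(1)} On $B(x,\Delta)$ we have $|H_\beta-H|\le2w$, and $\nabla H_\beta$ is Lipschitz with constant $nw/\beta^2$.

{\rm(2)} The $j$th estimate is inaccurate with probability at most $\gamma/(2j^2)$. Hence all estimates are accurate with probability at least $1-\gamma$, and almost surely all but finitely many are accurate.
\end{lemma}
\begin{proof}
We use two standard facts. For a continuous function $\varphi$ and a bounded real random variable $Z$,
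\begin{equation}\label{eq:sphere}
\nabla_y\E\varphi(y+\beta V)=\frac n\beta\E[\varphi(y+\beta W)W],\qquad \norm{\E[ZW]}\le\frac{\sup|Z|}{\sqrt n}.
\end{equation}
The first is the divergence theorem when $\varphi$ is $C^1$, and it extends to continuous $\varphi$ by locally uniform approximation. The second holds because $\E\langle W,d\rangle^2=1/n$ for every unit vector $d$.

(1) The first bound follows from $\norm{\beta V+\beta V'}\le2\beta$. Let $\overline H(y)=\E H(y+\beta V)$. Since $\E W=0$, we may apply \eqref{eq:sphere} with $Z=H(y+\beta W)-H(y)$. This gives $\norm{\nabla\overline H}\le\sqrt n\,w/\beta$ on $B(x,\Delta+\beta)$. Moreover,
\begin{equation}\label{eq:gradHb}
\nabla H_\beta(y)=\frac n\beta\E[\overline H(y+\beta W)W]=\frac n\beta\E[H(y+\beta V+\beta W)W].
\end{equation}
Taking $Z=\overline H(y+\beta W)-\overline H(y'+\beta W)$ in \eqref{eq:sphere} gives the Lipschitz constant.

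(2) Condition on all samples $\xi_i$ and on all directions drawn earlier. This fixes $\widehat H$, the scale and the point $y\in B(x,\Delta)$. By the symmetry of $W$, the mean of $D(y)$ is the last expression in \eqref{eq:gradHb} with $\widehat H$ in place of $H$. By \eqref{eq:Hfacts} and \eqref{eq:sphere}, it lies within $\sqrt n\,e/\beta$ of $\nabla H_\beta(y)$.

Each summand in \eqref{eq:D} has norm at most $n(w+e)/\beta$. After centering, its norm is at most $R=2n(w+e)/\beta$, and we may assume $R>0$. Pinelis' inequality \cite[Theorem~3.5]{Pi} states that the average of $M$ independent centered Euclidean vectors of norm at most $R$ has norm at least $s$ with probability at most $2\exp(-Ms^2/(2R^2))$. For $s=(w+e)/\Delta$, this bound equals
\[
2\exp\Big(-\frac{M\beta^2}{8n^2\Delta^2}\Big)\le\frac\gamma{2j^2}.
\]
Outside this event, the error is at most $(w+e)/\Delta+\sqrt n\,e/\beta\le2\chi$. A union bound and the Borel--Cantelli lemma give the remaining claims.
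\end{proof}

\subsection{Guarantee for the inner method}\label{sec:inner}
The next result is deterministic. Its bound on $\norm G$ does not involve $\rho$.

\begin{theorem}\label{thm:inner}
Algorithm~\ref{alg:inner} stops after at most $1+(\Phi_N(x_{\rm in})-f_{\rm low})/r$ sweeps. Suppose the estimates in the last sweep are accurate. Let $x$ be the returned center, let $(\Delta,\beta)\in\mathcal S(r)$, and let $\chi$ be as in \eqref{eq:chi}. Put
\[
z=z(\Delta,\beta)\in B(x,\Delta),\qquad \J=\{i\in\I:g_i(z)+\mu_i/\rho\ge-11\Delta\chi\}.
\]
Then there are $G\in\R^n$ with $\norm G\le9\chi$ and $\tilde\mu\ge0$ vanishing outside $\J$ such that, with
\[
(\lambda_f,\lambda)=\frac{(1,\tilde\mu)}{1+\norm{\tilde\mu}_1},
\]
the following statements hold.
\begin{enumerate}
\item[\rm(a)] $|\tilde\mu_i/\rho-(g_i(z)+\mu_i/\rho)^+|\le11\Delta\chi$ for all $i\in\I$.
\item[\rm(b)] Let $d\in\R^n$ and $t_0>0$. Suppose that real numbers $b_f$ and $b_i$, $i\in\J$, satisfy $f(y+td)\le f(y)+tb_f$ and $g_i(y+td)\le g_i(y)+tb_i$ for all $y\in B(z,2\beta)$ and $0<t<t_0$. Then $\langle G,d\rangle\le\lambda_fb_f+\sum_{i\in\J}\lambda_ib_i$.
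\item[\rm(c)] If the data are Lipschitz on a neighborhood of $B(z,3\beta)$, then $G\in\lambda_f\partial_{3\beta}f(z)+\sum_{i\in\J}\lambda_i\partial_{3\beta}g_i(z)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Each change of center lowers $\Phi_N$ by at least $r$. This bounds the number of sweeps. Now consider the path of scale $(\Delta,\beta)$ in the last sweep. It stays in $B(x,\Delta)$.

\emph{Step 1: a small gradient.} Lemma~\ref{lem:grad}(1), accuracy and $\tau=\beta^2/(n\Delta)$ give
\begin{equation}\label{eq:descent}
H_\beta(y_{t+1})-H_\beta(y_t)\le\tau\Big(-\norm{D_t}+2\chi+\frac w{2\Delta}\Big)\le\tau(3\chi-\norm{D_t}).
\end{equation}
The endpoint $y_T$ was rejected. So \eqref{eq:Hfacts} and Lemma~\ref{lem:grad}(1) give
\begin{equation}\label{eq:ends}
H_\beta(y_0)\le2w+e\le2\Delta\chi,\qquad H_\beta(y_T)\ge-\beta-2w-e\ge-2\Delta\chi .
\end{equation}
Summing \eqref{eq:descent} over $t$ yields $-4\Delta\chi\le\Delta(3\chi-\min_t\norm{D_t})$. Thus $\min_t\norm{D_t}\le7\chi$, and $G=\nabla H_\beta(z)$ satisfies $\norm G\le9\chi$.

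By \eqref{eq:descent}, $H_\beta$ rises by at most $3\Delta\chi$ along any part of the path. Applying this before and after $z$, and using \eqref{eq:ends}, we get $|H_\beta(z)|\le5\Delta\chi$. Hence, for $y\in B(z,2\beta)$ and $i\in\I$,
\begin{equation}\label{eq:near}
|H(y)|\le5\Delta\chi+4w\le9\Delta\chi,\qquad |g_i(y)-H(y)-g_i(z)|\le11\Delta\chi .
\end{equation}

\emph{Step 2: the multipliers.} Let $Y=z+\beta V+\beta V'$, and take expectations over $V,V'$ only. Define
\[
\nu_i(y)=\big(\mu_i+\rho(g_i(y)-H(y))\big)^+,\qquad
(\lambda_f,\lambda)=\E\,\frac{(1,\nu(Y))}{1+\norm{\nu(Y)}_1},\qquad \tilde\mu=\frac\lambda{\lambda_f}.
\]
The entries of $(\lambda_f,\lambda)$ sum to one, so this vector is related to $\tilde\mu$ as stated. By \eqref{eq:near}, each $\nu(y)$ with $y\in B(z,2\beta)$ satisfies the inequality in (a) and vanishes outside $\J$. The vector $\tilde\mu$ is a weighted average of these vectors, so it has both properties.

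\emph{Step 3: proof of (b).} For $i\notin\J$, \eqref{eq:near} shows that $g_i-H+\mu_i/\rho<0$ on $B(z,2\beta)$. By continuity, the same holds on a neighborhood of this ball. On that neighborhood, the terms with $i\notin\J$ vanish in the equation defining $H$. Uniqueness of the root gives $H=h^\J\circ\Gamma$ there, where $\Gamma=(f,(g_i)_{i\in\J})$ and $h^\J$ is the function of Lemma~\ref{lem:h} for the index set $\J$.

Write $b=(b_f,(b_i)_{i\in\J})$. For all small $t>0$, monotonicity of $h^\J$ gives
\[
\frac{H_\beta(z+td)-H_\beta(z)}t\le\E\,\frac{h^\J(\Gamma(Y)+tb)-h^\J(\Gamma(Y))}t .
\]
The integrand is bounded in absolute value by $\norm b_\infty$. Let $t\downarrow0$. Dominated convergence and \eqref{eq:gradh} give (b).

\emph{Step 4: proof of (c).} Fix $d$, and let $b_f$ and $b_i$ be the values at $d$ of the support functions of $\partial_{3\beta}f(z)$ and $\partial_{3\beta}g_i(z)$. By Lebourg's mean value theorem \cite[Theorem~2.3.7]{Cl}, the inequalities assumed in (b) hold whenever $t\norm d\le\beta$. So $\langle G,\cdot\rangle$ is dominated by the support function of the compact convex set in (c). Hence $G$ belongs to that set.
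\end{proof}

\subsection{Almost sure convergence}\label{sec:as}
We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:cont} hold, and run Algorithm~\ref{alg:outer} with sample sizes $N^m$ that tend to infinity at any rate. With probability one, every limit point $x^*$ of $\{x^m\}$ has a Fritz John multiplier $(\lambda_f,\lambda)$ for which the following statements hold.
\begin{enumerate}
\item[\rm(1)] If $\{\rho^m\}$ is bounded, then $x^*$ is feasible and $\lambda_f>0$.
\item[\rm(2)] If $x^*$ is infeasible, then $\lambda_f=0$ and $\lambda=g(x^*)^+/\norm{g(x^*)^+}_1$. Consequently, whenever the data are Lipschitz near $x^*$,
\[
0\in\sum_{i\in\I}g_i(x^*)^+\,\partial g_i(x^*).
\]
\item[\rm(3)] If $x^*$ is feasible, the data are Lipschitz near $x^*$, and MFCQ holds at $x^*$, then $x^*$ is a KKT point.
\item[\rm(4)] Suppose that $x^*$ is feasible, that the data have Lipschitz gradients on a ball $U$ centered at $x^*$, and that
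\begin{equation}\label{eq:cap}
(\rho^m)^2\big(\omega_U(2a_{N^m})+1/N^m\big)\to0 .
\end{equation}
Then $x^*$ is an AKKT point. It is therefore a KKT point under the CCP, and in particular under CPLD.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:quant}, Lemma~\ref{lem:grad} and the Borel--Cantelli lemma, almost surely $E_N$ occurs for all large $N$ and only finitely many estimates are inaccurate. Fix such an outcome. The rest of the proof is deterministic.

Let $x^m\to x^*$ along a subsequence, and take all limits below along it. Let $U=B(x^*,2\varrho)$ be any ball with $\varrho>0$; for part (4), use the ball in the statement. For large $m$, Theorem~\ref{thm:quant} gives
\begin{equation}\label{eq:em}
e_m:=\sup_{B(x^*,\varrho)}|g_{0,N^m}-g_0|\le\omega_U(2a_{N^m})+w_U(\sqrt n/N^m)\to0 .
\end{equation}
In particular, $\widehat g(x^m)\to g(x^*)$.

\emph{Step 1: the outer updates.} The sequence $\rho^m$ is nondecreasing. Suppose it is bounded. The caps are then eventually inactive, so $\sigma^m\le\eta^m$ for all large $m$. This implies $\widehat g_i(x^m)\le\eta^m$ for all $i$, and therefore $x^*$ is feasible. It also implies that
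\begin{equation}\label{eq:inactive}
\bar\mu_i^m/\rho^m\to0\quad\text{whenever }g_i(x^*)<0 .
\end{equation}
If instead $\rho^m\to\infty$, then \eqref{eq:inactive} holds because $\bar\mu_i^m\le\mu_{\max}$.

\emph{Step 2: the choice of scale.} Write $\lceil s\rceil_2$ for the least integer power of two that is at least $s>0$. Set
\[
\beta_m=\big\lceil\max\{r^m,\sqrt{e_m}\}\big\rceil_2,\qquad
\Delta_m=\big\lceil\sqrt{\beta_m+w_U(\beta_m)}\,\big\rceil_2 .
\]
Both sequences tend to zero. For large $m$, we have $(\Delta_m,\beta_m)\in\mathcal S(r^m)$ and $B(x^m,3\Delta_m)\subseteq B(x^*,\varrho)$. Apply Theorem~\ref{thm:inner} at this scale, and denote the resulting objects by $\chi_m$, $z^m$, $\J_m$, $G^m$, $\tilde\mu^m$ and $(\lambda_f^m,\lambda^m)$. Then
\[
\chi_m\le\sqrt{\beta_m+w_U(\beta_m)}+\sqrt{ne_m}\to0,\qquad z^m\to x^*,\qquad G^m\to0 .
\]
By \eqref{eq:inactive}, $\J_m\subseteq\A(x^*)$ for large $m$. Pass to a further subsequence on which $(\lambda_f^m,\lambda^m)\to(\lambda_f,\lambda)$. The limit lies in the unit simplex, and $\lambda$ vanishes outside $\A(x^*)$.

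Let $d$, $b_f$ and $b_i$ be as in Definition~\ref{def:FJ} at $x^*$. The balls $B(z^m,2\beta_m)$ shrink to $x^*$, so the hypothesis of Theorem~\ref{thm:inner}(b) holds for large $m$. Taking the limit in its conclusion gives \eqref{eq:FJ}. Thus $(\lambda_f,\lambda)$ is a Fritz John multiplier.

\emph{Part (1).} Feasibility was proved in Step 1. By Theorem~\ref{thm:inner}(a), the vectors $\tilde\mu^m$ are bounded. Hence $\lambda_f>0$.

\emph{Part (2).} If $x^*$ is infeasible, then $\rho^m\to\infty$ by part (1). Theorem~\ref{thm:inner}(a) gives $\tilde\mu^m/\rho^m\to g(x^*)^+\ne0$, which identifies $(\lambda_f,\lambda)$. The inclusion is the subdifferential form of \eqref{eq:FJ} in this case, and it is trivial at feasible points.

\emph{Part (3).} Take the direction $d$ from MFCQ, numbers $b_i\in(g_i^\circ(x^*;d),0)$, and any real $b_f>f^\circ(x^*;d)$. If $\lambda_f=0$, then \eqref{eq:FJ} fails. So $\lambda_f>0$.

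\emph{Part (4).} Let $L$ be a Lipschitz constant on $U$ for the data and their gradients. By \eqref{eq:cap} and \eqref{eq:em}, $\rho^m\sqrt{e_m}\to0$. Therefore
\[
\rho^m\beta_m\le2\max\{\eta^m,\rho^m\sqrt{e_m}\}\to0 .
\]
Keep $\beta_m$, but now apply Theorem~\ref{thm:inner} with $\Delta_m=\lceil\sqrt{\rho^m\beta_m}\,\rceil_2$. Again $\Delta_m\to0$ and $(\Delta_m,\beta_m)\in\mathcal S(r^m)$ for large $m$. For this scale,
\[
\rho^m\chi_m\le(1+L)\sqrt{\rho^m\beta_m}+\rho^m\sqrt{ne_m}\to0 .
\]
As before, $z^m\to x^*$ and eventually $\J_m\subseteq\A(x^*)$. Theorem~\ref{thm:inner}(a) gives $1+\norm{\tilde\mu^m}_1=O(\rho^m)$. Each Goldstein subdifferential in Theorem~\ref{thm:inner}(c) lies within $3L\beta_m$ of the corresponding gradient at $z^m$. Hence
\[
\Big\lVert\nabla f(z^m)+\sum_{i\in\A(x^*)}\tilde\mu_i^m\nabla g_i(z^m)\Big\rVert\le(1+\norm{\tilde\mu^m}_1)(9\chi_m+3L\beta_m)\to0 .
\]
So $x^*$ is an AKKT point.
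\end{proof}

The caps can enforce \eqref{eq:cap} without any restriction on the growth of $N^m$.

\begin{corollary}\label{cor:cap}
Condition \eqref{eq:cap} holds, however slowly $N^m\to\infty$, in each of the following cases:
\begin{enumerate}
\item[\rm(a)] $\bar\rho^m=(N^m)^{1/5}$ and $\omega_U(a)=O(a)$;
\item[\rm(b)] $\bar\rho^m=1+\log N^m$ and $\omega_U(a)=O(a^s)$ for some $s>0$, which need not be known.
\end{enumerate}
\end{corollary}
\begin{proof}
Use $\rho^m\le\bar\rho^m$ and $a_N=O(\sqrt{\log N/N})$.
\end{proof}

\begin{remark}
The bound $\omega_U(a)=O(a)$ holds if the densities are uniformly bounded below on intervals of fixed length ending at $g_0(x)$. It also holds if $\xi$ has finite support, since then $\omega_U(a)=0$ for small $a$.

It holds in the setting of \cite{LL} as well. Their sample sizes rest on a uniform concentration bound for the ordinary empirical quantile $\widehat Q_N$ \cite[Corollary~3.1]{LL}. That bound provides a constant $C$ with $\P[\widehat Q_N(x)\le g_0(x)-C/\sqrt N]\le1/4$ for all $x$ in their domain. On the other hand, for a small fixed $c>0$ and all large $N$, the central limit theorem gives
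\[
\P\big[\widehat Q_N(x)\le Q^{p-c/\sqrt N}(x)\big]\ge\P\big[\operatorname{Bin}(N,p-c/\sqrt N)\ge pN\big]>1/4 .
\]
Thus $\omega_U(c/\sqrt N)\le C/\sqrt N$ on their domain, and monotonicity gives $\omega_U(a)=O(a)$. With either cap in Corollary~\ref{cor:cap}, parts (1), (2) and (4) of Theorem~\ref{thm:main} therefore yield the three conclusions of \cite[Theorem~6.5]{LL}.
\end{remark}

\section{Sample Complexity}\label{sec:complexity}
We now count the samples of $\xi$ needed for a given accuracy. The definition below and item 3 of the assumption are variants, allowing infeasible points, of notions due to Grimmer and Jia \cite{GJ}.

\begin{definition}
A point $z$ is a \emph{$(\delta,\eps)$-KKT point} if $g_i(z)\le\eps$ for all $i$ and there is $\tilde\mu\ge0$, with $\tilde\mu_i=0$ whenever $g_i(z)<-\eps$, such that
\[
\operatorname{dist}\Big(0,\ \partial_\delta f(z)+\sum_{i\in\I}\tilde\mu_i\partial_\delta g_i(z)\Big)\le\eps .
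\]
\end{definition}

\begin{assumption}\label{ass:unif}
There are constants $L,K,F\ge1$, $\kappa\in(0,1]$ and $a_0\in(0,p)$ with the following properties.
\begin{enumerate}
\item The data are $L$-Lipschitz, $f(0)-f_{\rm low}\le F$, and $\norm{g(0)^+}\le F$.
\item $\omega_{\R^n}(a)\le Ka$ for $0<a\le a_0$.
\item For every $z$, we have $\norm{\sum_i\lambda_iv_i}\ge\kappa\norm\lambda_1$ whenever $v_i\in\partial_\kappa g_i(z)$, $\lambda\ge0$, and $\lambda_i=0$ for all $i$ with $g_i(z)<-\kappa$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:cont} and~\ref{ass:unif} hold, and let $0<\delta\le\eps\le\kappa$. Put $\vartheta=\kappa/(2\kappa+2L)$ and $c_0=\vartheta/(44+44L)$. Let $\Delta$ and $\beta$ be the largest powers of two not exceeding $\delta/\eps$ and $c_0\delta$, respectively. Run Algorithm~\ref{alg:inner} once from $x_{\rm in}=0$, with $\mu=0$, $\rho=2/(\vartheta\eps)$ and $r=\beta$.

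There is a constant $C$, depending only on $L,K,F,\kappa,a_0$, such that if
\[
\frac N{\log N}\ge\frac{Cn^2}{\eps^2\delta^2},
\]
then the following holds with probability at least $1-\gamma-2N^{-4}$. The point $z(\Delta,\beta)$ is a $(\delta,\eps)$-KKT point, and $g_{0,N}$ is evaluated at most $Cn^3\eps^{-1}\delta^{-5}\log(2n/(\gamma\delta))$ times.
\end{theorem}
\begin{proof}
We have $\sqrt n/N\le a_N\le2\eps\delta/\sqrt{Cn}$. Take $C$ so large that $2a_N\le a_0$. Work on the event that $E_N$ occurs and all estimates are accurate. For large $C$, \eqref{eq:err} gives
\begin{equation}\label{eq:errfin}
\sup_{[-N,N]^n}|g_{0,N}-g_0|\le(2K+L)a_N\le\frac{c_0\vartheta\eps\delta}{44\sqrt n}\le1 .
\end{equation}
Hence $\Phi_N(0)-f_{\rm low}\le F+\rho(F+1)^2/2$, and there are $O(1/(\eps\delta))$ sweeps. A sweep computes $O(n/\delta^2)$ estimates, because the values of $T$ form a geometric series in each component of the scale. The $j$th estimate uses $O(n^2\delta^{-2}\log(2j/\gamma))$ evaluations. This gives the evaluation bound.

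Each sweep moves the center by at most $1$. So, for large $C$, the returned center satisfies $B(x,3)\subseteq[-N,N]^n$. Since $w\le L\beta$, $\Delta>\delta/(2\eps)$ and $\beta>c_0\delta/2$, inequality \eqref{eq:errfin} yields
\[
\chi\le2(1+L)c_0\eps+\frac{\vartheta\eps}{22}=\frac{\vartheta\eps}{11}.
\]
Apply Theorem~\ref{thm:inner}. We have $11\Delta\chi\le\eps/2$, so $\tilde\mu_i=0$ whenever $g_i(z)<-\eps/2$. Also $\norm G\le\vartheta\eps\le\kappa/2$ and $3\beta\le\delta$. By Theorem~\ref{thm:inner}(c), we may write $G=\lambda_fv_f+\sum_i\lambda_iv_i$ with $v_f\in\partial_\delta f(z)$ and $v_i\in\partial_\delta g_i(z)$. Item 3 of Assumption~\ref{ass:unif} gives
\[
\kappa(1-\lambda_f)\le\norm{G-\lambda_fv_f}\le\kappa/2+L\lambda_f ,
\]
and so $\lambda_f\ge\vartheta$. It follows that $\norm{v_f+\sum_i\tilde\mu_iv_i}=\norm G/\lambda_f\le\eps$ and $1+\norm{\tilde\mu}_1\le1/\vartheta$. Finally, Theorem~\ref{thm:inner}(a) gives $g_i(z)\le1/(\vartheta\rho)+\eps/2=\eps$.
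\end{proof}

The exponents of $\eps$ and $\delta$ in the sample size cannot be improved, even with unlimited computation. The proof uses Assouad's method \cite[Chapter~2]{Ts}.

\begin{theorem}\label{thm:lower}
Let $\alpha\in(0,1)$, $n\ge2$ and $0<\delta\le\eps\le1/20$. There are functions $f,c_1$ and finitely many Gaussian laws for $\xi$ with the following properties. With $l_2=0$, each law satisfies Assumptions~\ref{ass:cont} and~\ref{ass:unif}, with constants depending only on $\alpha$. If a possibly randomized procedure uses $N$ samples and returns a $(\delta,\eps)$-KKT point with probability at least $2/3$ under each law, then
\[
N\ge2\cdot10^{-6}\,\frac{n-1}{\eps^2\delta^2}.
\]
\end{theorem}
\begin{proof}
Put $\ell=n-1$, $\zeta=\sqrt\ell/(10\delta)$ and $A=100\eps\delta/\sqrt\ell$. For $\phi\in\{0,\pi/2\}^\ell$, let $\xi$ consist of $\ell$ independent Gaussian pairs $(X_k,X'_k)$ with identity covariance and means $A(\cos\phi_k,\sin\phi_k)$. Let $q$ be the $p$-quantile of the standard normal law, and define
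\[
c_1(x,\xi)=\frac1{\sqrt\ell}\sum_{k=1}^\ell\big(X_k\cos\zeta x_k+X'_k\sin\zeta x_k\big)-q-x_n,\qquad
f(x)=\begin{cases}x_n,&x_n\ge-1,\\ \exp(x_n+1)-2,&x_n<-1.\end{cases}
\]
Then $c_1(x,\xi)$ is normal with variance one. Therefore
\[
g_0(x)=\psi(x)-x_n,\qquad \psi(x)=\frac A{\sqrt\ell}\sum_{k=1}^\ell\cos(\zeta x_k-\phi_k).
\]
With $R_\phi(x)=\ell^{-1}\sum_k\sin^2(\zeta x_k-\phi_k)\in[0,1]$, direct calculation gives
\[
|\psi|\le1/4,\qquad\norm{\nabla\psi}^2=100\eps^2R_\phi,\qquad\norm{\nabla^2\psi}\le\eps/\delta .
\]
Every gradient of $g_0$ has last coordinate $-1$. So Assumption~\ref{ass:unif} holds with $L=F=2$, $\kappa=1$, $a_0=p/2$, and a constant $K$ determined by the normal quantile function on $[p/2,p]$.

Let $z$ be a $(\delta,\eps)$-KKT point. Then $z_n\ge-1/4-\eps$, so $\partial_\delta f(z)=\{(0,\dots,0,1)\}$. Each element of $\partial_\delta g_0(z)$ has the form $(v,-1)$ with $\norm{(v,0)-\nabla\psi(z)}\le\eps$. The KKT condition gives $|1-\tilde\mu_0|\le\eps$ and $\tilde\mu_0\norm v\le\eps$ for some such $v$. Thus $\norm{\nabla\psi(z)}\le3\eps$, which means $R_\phi(z)\le0.09$. The output $z$ of the procedure therefore satisfies
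\begin{equation}\label{eq:risk}
\E_\phi R_\phi(z)\le0.09+1/3<0.45\qquad\text{for every }\phi .
\end{equation}

Let $\phi$ and $\phi'$ differ only in coordinate $k$. The Kullback--Leibler divergence between the two laws of the $N$ samples is $NA^2$. By Pinsker's inequality, their total variation distance is at most $A\sqrt{N/2}$. Since $\sin^2(\zeta z_k-\phi_k)+\sin^2(\zeta z_k-\phi'_k)=1$, we obtain
\[
\E_\phi\sin^2(\zeta z_k-\phi_k)+\E_{\phi'}\sin^2(\zeta z_k-\phi'_k)\ge1-A\sqrt{N/2}.
\]
Averaging over $k$ and $\phi$ and using \eqref{eq:risk} gives $(1-A\sqrt{N/2})/2<0.45$. Hence $N>1/(50A^2)$, which is the claimed bound.
\end{proof}

\begin{remark}
Suppose the data also have $L$-Lipschitz gradients, and take $\delta=\eps$. The proof of Theorem~\ref{thm:upper} then gives a classical KKT residual of at most $(1+L/\vartheta)\eps$, using $\widetilde O(n^2\eps^{-4})$ samples for the whole run. For comparison, the condition in \cite[Theorem~3.2]{LL} asks for $\widetilde O(n^4\eps^{-4})$ samples for a single gradient estimate of accuracy $\eps$. When $\delta=\eps$, the instances in Theorem~\ref{thm:lower} have Gaussian densities and data with $1$-Lipschitz gradients. So the order $\eps^{-4}$ is optimal in this smooth class too.
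\end{remark}

\section{Concluding Remarks}
An empirical quantile method can converge with no link between its sample size and its step sizes, and with no regularity of the quantile function beyond continuity. Testing all scales lets the proof adapt to an unknown sampling error. Normalizing the merit function makes the resulting certificate independent of the penalty parameter.

Some questions remain open. When MFCQ fails and the penalty parameters are unbounded, our KKT conclusion uses \eqref{eq:cap}, and we do not know whether this condition can be dropped. The sample bounds of Section~\ref{sec:complexity} differ by a factor $n$ and a logarithm. The number of function evaluations is polynomial but has not been optimized, and we have not tested the method numerically.

\end{document}
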